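# A FILTER METHOD FOR NONLINEAR PROGRAMMING: STATIONARITY OF ALL ACCUMULATION POINTS AND SHARP COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Karas and Vanti proved that their inexact restoration method with a minimal filter has a stationary accumulation point. We sharpen this theorem. We assume bounded iterates, Lipschitz gradients, and feasibility steps whose length is at most proportional to the infeasibility, but no constraint qualification. If the trust region step also decreases the objective by a multiple of its squared length, then every accumulation point is stationary in the sense of Martínez and Svaiter, with no enlargement of the filter. Without this condition, infeasible accumulation points can occur. The worst-case number of outer iterations needed to reach an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ for the original method, and $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ with the decrease condition. More generally, we find the exact order for a class of margins $\phi$ of the permanent filter entries. With the decrease condition, it is $\varepsilon^{-2}$ if and only if $\int_0^1 ds/\phi(s)<\infty$.

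## 1. Introduction

Consider the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,
$$

with finitely many continuously differentiable functions $f_i:\mathbb R^n\to\mathbb R$. Write $A_{\mathcal E}$, $A_{\mathcal I}$ for the constraint Jacobians. Put $f_i^+=f_i$ for $i\in\mathcal E$ and $f_i^+=\max\{0,f_i\}$ for $i\in\mathcal I$. Infeasibility is measured by $h(x)=\|f^+(x)\|$, in a norm that is monotone in the absolute values of the components, such as an $\ell_p$ norm. All other norms are Euclidean.

An inexact restoration method [15] alternates two phases. The feasibility phase moves from $x^k$ to a less infeasible point $z^k$. The optimality phase then lowers $f_0$ on a linearization of the constraints at $z^k$. Each phase may undo the progress of the other, and this is controlled by a merit function or by a filter.

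**Filter algorithms.** Filters are due to Fletcher and Leyffer [10], and a convergence theory for trust region SQP was given in [9]. Gonzaga, Karas and Vanti [11] combined a filter with inexact restoration. Their *minimal* filter receives an entry only when $f_0$ fails to decrease. They proved that one accumulation point is stationary [11, Theorem 2.7]. To obtain stationarity of all of them they admitted more entries [11, Theorem 4.5], leaving open whether the minimal filter can produce an infeasible accumulation point.

The theory was extended to general step computations in [18, 17]. Karas, Oening and Ribeiro [13] proved stationarity of all accumulation points for a different acceptance rule, the slanting filter of Chin and Fletcher [4]. These results are asymptotic.

**Complexity.** For methods based on merit functions, bounds of order $\varepsilon^{-2}$ are known. See Bueno and Martínez [1] for inexact restoration, [5] for SQP, and the recent work of Li and Milz [14]. This order is the best possible for dimension-free first order methods, even without constraints [2]. Better orders using second derivatives are obtained in [6] with a funnel and in [7] with a merit function. We know of no published complexity bound for the method of [11] or its descendants.

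**Results.** We study the method of [11] with one free ingredient: a permanent entry made at infeasibility $s$ has margin $\phi(s)$ in the objective. The original choice is $\phi(s)=\alpha s$, with $\alpha\in(0,1)$. We allow any nondecreasing $\phi$ such that $\phi(s)/s$ is nonincreasing and at least $\alpha$, and we set

$$
\Lambda(\delta)=1+\int_\delta^1\frac{ds}{\phi(s)},\qquad 0<\delta\le1. \tag{1.1}
$$

By *quadratic decrease* we mean $f_0(z^k)-f_0(x^{k+1})\ge\gamma\|x^{k+1}-z^k\|^2$ for a fixed $\gamma>0$. Conditions of this kind are familiar in merit function methods [8, 1]. Under hypotheses (A1)–(A3) below, and with the trust region step of [11], we prove the following.

- With quadratic decrease, all accumulation points are stationary, even for the minimal filter (Theorem 2.7). Without it, this is false (Example 5.1).
- The worst-case number of iterations before an $\varepsilon$-stationary point is found, or the feasibility phase fails, has exactly the order below (Theorems 4.2 and 5.4).

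| margin | step of [11] | with quadratic decrease |
|---|---|---|
| general $\phi$ | $\varepsilon^{-2}\Lambda(\varepsilon)\log(1/\varepsilon)$ | $\varepsilon^{-2}\Lambda(\varepsilon)$ |
| $\alpha s$, as in [11] | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $\alpha\max\{s,\sqrt s\}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |

Thus the original filter is slower in the worst case than a merit function, and the integral (1.1) determines which margins close the gap. We count outer iterations, not the work inside the two phases.

**Structure of the paper.** Sec. 2 contains the algorithm and its global convergence. Sec. 3 verifies our hypotheses for the trust region step. Sec. 4 proves the upper complexity bounds, and Sec. 5 gives the examples that show sharpness.

**The linearized sets.** For $z\in\mathbb R^n$ let

$$
L(z)=\{x\mid A_{\mathcal E}(z)(x-z)=0,\ \ f_{\mathcal I}(z)+A_{\mathcal I}(z)(x-z)\le f_{\mathcal I}^+(z)\}.
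$$

This polyhedron contains $z$. With $P$ denoting orthogonal projection, put $d_c(z)=P_{L(z)}(z-\nabla f_0(z))-z$. The projection inequality gives

$$
\nabla f_0(z)^Td_c(z)\le-\|d_c(z)\|^2,\qquad \|d_c(z)\|\le\|\nabla f_0(z)\|. \tag{1.2}
$$

**Optimality conditions.** As in [11], a feasible point $\bar x$ is *stationary* if $d_c(y^j)\to0$ for some sequence $y^j\to\bar x$. This is the condition of Martínez and Svaiter [16]. Under the Mangasarian–Fromovitz condition it is equivalent to the KKT conditions [11, Lemma 1.1].

A point $z$ is *$\varepsilon$-stationary* if

$$
h(z)\le\varepsilon^2\qquad\text{and}\qquad\|d_c(z)\|\le\varepsilon.
$$

The multipliers $\lambda_i$ of the projection then satisfy the unscaled estimate $\|\nabla f_0(z)+\sum_i\lambda_i\nabla f_i(z)\|\le\varepsilon$. For $i\in\mathcal I$ they are nonnegative, and they vanish if $f_i(z)<-\varepsilon\|\nabla f_i(z)\|$.

**Hypotheses.** The following are assumed throughout.

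(A1) The points $x^k$ and $z^k$ lie in a compact convex set $X$.

(A2) The gradients $\nabla f_i$, including $\nabla f_0$, are Lipschitz continuous on an open set containing $X$.

Fix $R\ge1$ and $G>0$ such that $h(x^k)\le R$ and $|f_0(x^k)-f_0(x^j)|\le R$ for all $j,k$, and $\|\nabla f_0\|\le G$ on $X$. There are $\rho,K>0$ such that, if $z\in X$ and either $z+d\in X$ or $\|d\|\le\rho$, then

$$
|f_0(z+d)-f_0(z)-\nabla f_0(z)^Td|\le K\|d\|^2, \tag{1.3}
$$

$$
h(z+d)\le h(z)+K\|d\|^2\qquad\text{if } z+d\in L(z). \tag{1.4}
$$

For (1.4), Taylor's formula gives $|f_i^+(z+d)|\le|f_i^+(z)|+O(\|d\|^2)$ for each constraint, and the norm is monotone.

**Notation.** We write $q=1-\alpha$ and

$$
v_k=f_0(x^k),\qquad h_k=h(x^k),\qquad \chi_k=\|d_c(z^k)\|,\qquad d^k=x^{k+1}-z^k,
$$

$$
t_k=f_0(z^k)-v_{k+1},\qquad D_k=v_k-v_{k+1},\qquad D_k^+=\max\{0,D_k\}.
$$

The letter $C$ denotes constants that depend only on the parameters of the algorithms and on the constants $R,G,K,\rho,\beta,\kappa,\gamma$ of the hypotheses. They do not otherwise depend on $n$, $X$ or $\phi$.

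## 2. The algorithm

A *margin* is a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(s)/s$ is nonincreasing and at least $\alpha$. For $a\in(0,1]$ we have $\phi(as)\ge a\phi(s)$. Hence, for $a,a'\in(0,1]$, a change of variables in (1.1) gives

$$
\Lambda(aa')\le\Lambda(a)+\Lambda(a'),\qquad\text{and also}\qquad \Lambda(a)\le1+\alpha^{-1}\log(1/a). \tag{2.1}
$$

A filter is a finite set of pairs $(\tilde v,\tilde h)$. Such an entry *forbids* the points $x$ with $f_0(x)\ge\tilde v$ and $h(x)\ge\tilde h$.

**ALGORITHM 2.1.** *Filter algorithm with margin $\phi$.*

Data: $x^0$, $\alpha\in(0,1)$, a margin $\phi$, $F_0=\emptyset$. For $k=0,1,\dots$:

1. *Temporary entry.* Let $\bar F_k=F_k\cup\{(v_k-\alpha h_k,\ qh_k)\}$.
2. *Feasibility phase.* If $h_k=0$, take $z^k=x^k$. Otherwise find $z^k$, not forbidden by $\bar F_k$, with $h(z^k)<qh_k$. Stop if this fails.
3. *Optimality phase.* Stop if $h(z^k)=0$ and $\chi_k=0$. Otherwise find $x^{k+1}\in L(z^k)$, not forbidden by $\bar F_k$, with $t_k\ge0$.
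4. *Filter update.* If $D_k>0$, let $F_{k+1}=F_k$ (an $f_0$-iteration). Otherwise let $F_{k+1}=F_k\cup\{(v_k-\phi(h_k),\ qh_k)\}$ (an $h$-iteration).

For $\phi(s)=\alpha s$ this is Algorithm 2.1 of [11], with the stopping test made explicit. Let $\mathcal H$ be the set of $h$-iterations. As in [11], the *filter slack* is

$$
H_k=\min\big(\{1\}\cup\{\tilde h\mid(\tilde v,\tilde h)\in F_k,\ \tilde v\le v_k\}\big).
$$

**FACT 2.2.**

(i) *In each completed iteration, $D_k>\alpha h_k$ or $h_{k+1}<qh_k$.*

(ii) *If $j\in\mathcal H$, then $h_j>0$, and for every $k>j$ we have $v_k<v_j-\phi(h_j)$ or $h_k<qh_j$.*

(iii) *$H_k>0$, and $h_k\le H_k$ whenever $h_k\le1$.*

Item (i) says that $x^{k+1}$ passes the temporary entry. For $j\in\mathcal H$ it gives $0\le h_{j+1}<qh_j$, which proves (ii) for $k=j+1$. Later iterates are tested against the permanent entry. Item (iii) follows from (ii).

**The hypotheses on the steps.** We use the following conditions, with constants $\beta,\kappa,\gamma>0$ independent of $k$.

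(A3) $\|z^k-x^k\|\le\beta h_k$.

(A4) $\chi_k\min\{\chi_k,\sqrt{H_k}\}\le\kappa(t_k+h_k)$ and $\chi_k\min\{\chi_k,\|d^k\|\}\le\kappa t_k$.

(A5) $t_k\ge\gamma\|d^k\|^2$.

Condition (A3) is hypothesis (H5) of [11], and we assume it from now on. With $M=G\beta$ it gives $|f_0(z^k)-v_k|\le Mh_k$, and so

$$
D_k\ge t_k-Mh_k\ge-Mh_k. \tag{2.2}
$$

Condition (A4) is a quantitative counterpart of (H6) and (H7) in [11]. Sec. 3 shows that the step proposed there already satisfies it. Condition (A5) is quadratic decrease, and it is assumed only where stated.

**LEMMA 2.3.** *For $\delta\in(0,1]$,*

$$
\sum_{k\in\mathcal H,\ h_k>\delta}h_k\le C\Lambda(\delta).
$$

*Proof.* Let $s_i=Rq^i$ for $i\ge0$. Suppose that $j<k$ belong to $\mathcal H$ and $h_j,h_k\in(qs_i,s_i]$. Then $h_k>qh_j$, so Fact 2.2(ii) gives

$$
v_j-v_k>\phi(h_j)\ge\phi(qs_i)\ge q\phi(s_i).
$$

Hence at most $1+R/(q\phi(s_i))$ indices of $\mathcal H$ have infeasibility in this interval. Since $\phi$ is nondecreasing, $\alpha s_i/\phi(s_i)\le\int_{qs_i}^{s_i}ds/\phi(s)$. The sum is therefore at most

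$$
\sum_{i:\,s_i>\delta}\Big(s_i+\frac{Rs_i}{q\phi(s_i)}\Big)\le\frac R\alpha+\frac R{q\alpha}\int_{q\delta}^R\frac{ds}{\phi(s)}.
$$

The intervals $[q\delta,\delta]$ and $[1,R]$ contribute at most $\alpha^{-1}\log(R/q)$ to the integral. □

The next lemma shows that the $h$-iterations with small infeasibility produce little net ascent, however numerous they are. It adapts the argument of [11, Lemma 4.2].

**LEMMA 2.4.** *For $k\le l$ and $\delta>0$,*

$$
v_l-v_k\le\frac{M\delta}\alpha+M\sum_{j\in\mathcal H,\ k\le j<l,\ h_j>\delta}h_j.
$$

*Proof.* Let $j_1$ be the last index minimizing $v_j$ over $[k,l]$. While $j_i<l$, let $j_{i+1}$ be the last index minimizing $v_j$ over $[j_i+1,l]$. The process ends with some $j_p=l$.

For $i<p$ we have $v_j>v_{j_i}$ whenever $j_i<j\le l$. Thus $j_i\in\mathcal H$, and $h_{j_{i+1}}<qh_{j_i}$ by Fact 2.2(ii). By (2.2),

$$
v_{j_{i+1}}\le v_{j_i+1}\le v_{j_i}+Mh_{j_i}.
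$$

Consequently $v_l-v_k\le v_l-v_{j_1}\le M\sum_{i<p}h_{j_i}$. The terms of this sum decrease geometrically, so those not exceeding $\delta$ add up to at most $\delta/\alpha$. □

**LEMMA 2.5.** *For every finite set $S$ of completed iterations and every $\delta\in(0,1]$,*

$$
\sum_{k\in S}D_k^+\le C\big(\Lambda(\delta)+\delta|S|\big).
$$

*If the run is infinite, then $(v_k)$ converges.*

*Proof.* We may assume that $D_k>0$ on $S=\{k_1<\dots<k_p\}$. Then

$$
\sum_{k\in S}D_k=v_{k_1}-v_{k_p+1}+\sum_{i<p}\big(v_{k_{i+1}}-v_{k_i+1}\big).
$$

Apply Lemma 2.4 to each term of the last sum. The index ranges are disjoint, so Lemma 2.3 yields the estimate.

By Lemma 2.3, only finitely many $j\in\mathcal H$ have $h_j>\delta$. Lemma 2.4 then gives $\limsup v_k-\liminf v_k\le M\delta/\alpha$, and $\delta$ is arbitrary. □

**LEMMA 2.6.** *Under (A5), $h_{k+1}\le qh_k+CD_k^+$.*

*Proof.* If $D_k\le\alpha h_k$, use Fact 2.2(i). Otherwise (2.2) gives $t_k\le(1+M/\alpha)D_k$. By (1.4) and (A5),

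$$
h_{k+1}\le h(z^k)+K\|d^k\|^2\le qh_k+\frac K\gamma\Big(1+\frac M\alpha\Big)D_k.\qquad\square
$$

**THEOREM 2.7.** *Assume (A1)–(A5), and let $\phi$ be any margin, for instance $\phi(s)=\alpha s$.*

(i) *For each $\delta\in(0,1]$, at most $C\Lambda(\delta)/\delta$ iterates of the entire run satisfy $h_k>\delta$.*

(ii) *If the run is infinite, every accumulation point of $(x^k)$ is stationary.*

*Proof.* (i) Iterating Lemma 2.6 gives

$$
h_k\le q^kR+C\sum_{i=1}^kq^{i-1}D_{k-i}^+.
$$

Sum over a finite set $S$ of indices, and apply Lemma 2.5 to each set $\{k-i\mid k\in S,\ k\ge i\}$. We obtain a constant $C_1\ge1$ such that

$$
\sum_{k\in S}h_k\le C_1\big(\Lambda(\delta')+\delta'|S|\big)\qquad\text{for all }\delta'\in(0,1].
$$

If $h_k>\delta$ on $S$, the choice $\delta'=\delta/(2C_1)$ gives $\delta|S|\le2C_1\Lambda(\delta')$. Now use (2.1).

(ii) By (i), Lemma 2.5 and (2.2), the sequences $h_k$, $D_k$ and $t_k$ tend to zero. In particular, every accumulation point $\bar x$ is feasible. Suppose that $\bar x$ is not stationary. Then there are $a,r>0$ such that $\|d_c(y)\|\ge a$ whenever $\|y-\bar x\|\le3r$.

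Consider large $k$ with $\|x^k-\bar x\|\le2r$. By (A3), $\chi_k\ge a$. The right-hand sides in (A4) are eventually smaller than $a^2$, so

$$
a\sqrt{H_k}\le\kappa(t_k+h_k),\qquad a\|d^k\|\le\kappa t_k.
$$

By Fact 2.2(iii), $h_k\le\sqrt{h_kH_k}\le(\kappa/a)\sqrt{h_k}\,(t_k+h_k)$. For large $k$ this implies $(M+1)h_k\le(t_k+h_k)/2$, and then $D_k\ge(t_k+h_k)/2$ by (2.2). Also $\|x^{k+1}-x^k\|\le\beta h_k+\|d^k\|$. Hence there are $c>0$ and $k_0$ such that

$$
D_k\ge c\sqrt{H_k},\qquad D_k\ge c\|x^{k+1}-x^k\| \tag{2.3}
$$

whenever $k\ge k_0$ and $\|x^k-\bar x\|\le2r$.

We finish with the escape argument of [11, Lemma 4.4]. Take $k\ge k_0$ with $\|x^k-\bar x\|\le r$. As long as the subsequent iterates stay within distance $2r$ of $\bar x$, the objective decreases and the filter is unchanged, so the slack does not decrease. Each of these iterations lowers $f_0$ by at least $c\sqrt{H_k}>0$.

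There is therefore a first $l>k$ with $\|x^l-\bar x\|>2r$. By (2.3), $v_k-v_l\ge c\|x^l-x^k\|\ge cr$. This happens for infinitely many $k$, which contradicts the convergence of $(v_k)$. □

## 3. Internal algorithms

**Feasibility step.** Any procedure satisfying (A3) may be used. As in [11], it may fail, for example near an infeasible local minimizer of $h$.

**Optimality step.** Let $B_k$ be symmetric with $\|B_k\|\le b$, where $b\ge1$. Define

$$
pred(d)=-\nabla f_0(z^k)^Td-\tfrac12d^TB_kd,\qquad ared(d)=f_0(z^k)-f_0(z^k+d).
$$

**ALGORITHM 3.1.** *Trust region step.*

Data: $\eta\in(0,1)$, $\xi\in(0,1/(2b)]$, $\gamma\ge0$, $\Delta_{\min}>0$, and an initial radius $\Delta\ge\Delta_{\min}$.

If $\chi_k=0$, return $x^{k+1}=z^k$. Otherwise repeat:

1. Find $d$ with $z^k+d\in L(z^k)$, $\|d\|\le\Delta$ and $pred(d)\ge\xi\chi_k\min\{\chi_k,\Delta\}$.
2. Return $x^{k+1}=z^k+d$ if this point is not forbidden by $\bar F_k$, $ared(d)>\eta\,pred(d)$ and $ared(d)\ge\gamma\|d\|^2$.
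3. Otherwise halve $\Delta$.

By (1.2), the vector $d=\min\{1/b,\Delta/\chi_k\}\,d_c(z^k)$ qualifies in step 1. Also by (1.2), the descent rate along $d_c(z^k)$ is at least $\chi_k$, so the Cauchy condition [11, (3.8)] implies the one in step 1. Thus $\gamma=0$ corresponds to Algorithm 3.2 of [11].

The analysis in [11] uses continuity of $d_c$, obtained from a constraint qualification. The next proof needs neither.

**LEMMA 3.2.** *Under (A1)–(A3), Algorithm 3.1 terminates with a valid optimality step, and (A4) holds. If $\gamma>0$, then (A5) holds too.*

*Proof.* Write $\chi=\chi_k\le G$. If $\chi=0$, then $h(z^k)>0$ because Algorithm 2.1 has not stopped. So $h_k>0$, the point $z^k$ is not forbidden, and all claims are immediate.

Let $\chi>0$. Choose $c_1\in(0,1]$ with

$$
c_1G\le\min\{\rho,\Delta_{\min}\},\qquad (K+b/2)c_1<(1-\eta)\xi,\qquad \gamma c_1\le\eta\xi.
$$

For $\Delta\le c_1\chi$ we have $pred(d)\ge\xi\chi\Delta$, and (1.3) gives

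$$
|ared(d)-pred(d)|\le(K+b/2)\Delta^2<(1-\eta)\,pred(d).
$$

Hence

$$
ared(d)>\eta\,pred(d)\ge\eta\xi\chi\Delta\ge\gamma\|d\|^2. \tag{3.1}
$$

Such a radius can be rejected only by the filter. If $h_k>0$, then $z^k$ lies outside the closed forbidden set, so the loop terminates.

We now prove the first inequality of (A4), together with termination for $h_k=0$. If $h_k>1$, the inequality follows from $\chi^2\le G^2h_k$. Assume $h_k\le1$, so that $h_k\le H_k$, and put

$$
\Delta_*=\min\Big\{c_1\chi,\ \sqrt{\alpha H_k/(2K)}\Big\}.
$$

It suffices to show that $\chi\Delta_*\le C(t_k+h_k)$. This is clear if $\eta\xi\chi\Delta_*/2<(M+\alpha)h_k$.

The opposite case includes $h_k=0$. In this case, (3.1) and (1.4) show that every $\Delta\in(\Delta_*/2,\Delta_*]$ gives

$$
f_0(z^k+d)<f_0(z^k)-(M+\alpha)h_k\le v_k-\alpha h_k,
$$

$$
h(z^k+d)\le qH_k+\alpha H_k/2<H_k.
$$

By the first estimate, the trial point passes the temporary entry and all entries with $\tilde v>v_k$. By the second, it passes the remaining ones. So all these radii are accepted. The initial radius is at least $\Delta_*$, and therefore the loop ends with $\Delta>\Delta_*/2$. Since $\Delta_*\le\chi$, we get $t_k\ge\eta\xi\chi\Delta_*/2$.

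Finally, any accepted step satisfies

$$
t_k\ge\eta\xi\chi\min\{\chi,\Delta\}\ge\eta\xi\chi\min\{\chi,\|d^k\|\},
$$

which is the second inequality of (A4). Condition (A5) is part of the acceptance test. □

*Remark.* In two common cases (A5) holds without being tested. If $\|d^k\|\le\chi_k$, as for projected gradient steps, it follows from the second inequality of (A4). If $B_k\succeq\mu I$ for a fixed $\mu>0$ and the subproblem is solved exactly, its optimality condition gives $pred(d)\ge\mu\|d\|^2/2$. In both cases Theorem 2.7 applies to the unmodified method of [11].

## 4. Complexity

We first show that no very small entry reaches the filter before an $\varepsilon$-stationary point is found.

**LEMMA 4.1.** *Assume (A1)–(A4), and let $\varepsilon\in(0,1/2]$. Suppose that iterations $0,\dots,N-1$ are completed and that none of $z^0,\dots,z^{N-1}$ is $\varepsilon$-stationary. Put*

$$
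\delta=\varepsilon^2\min\Big\{1,\ \frac q{\kappa^2(M+2)^2}\Big\}.
$$

*If $k<N$ and $h_k\le\delta$, then $D_k\ge\delta$. In particular, every $h$-iteration $k<N$ has $h_k>\delta$.*

*Proof.* We use induction on $k$. All earlier $h$-iterations have infeasibility larger than $\delta$, so $H_k\ge q\delta$. If $h_k\le\delta$, then $h(z^k)\le\varepsilon^2$, and hence $\chi_k>\varepsilon\ge\sqrt{q\delta}$. By (A4) and the choice of $\delta$,

$$
t_k+h_k\ge\varepsilon\sqrt{q\delta}/\kappa\ge(M+2)\delta.
$$

Now (2.2) gives $D_k\ge(t_k+h_k)-(M+1)h_k\ge\delta$. □

**THEOREM 4.2.** *Assume (A1)–(A4), and let $\varepsilon\in(0,1/2]$. If Algorithm 2.1 completes $N$ iterations and none of $z^0,\dots,z^{N-1}$ is $\varepsilon$-stationary, then*

$$
N\le C\varepsilon^{-2}\Lambda(\varepsilon)\log(1/\varepsilon).
$$

*If (A5) also holds, then*

$$
N\le C\varepsilon^{-2}\Lambda(\varepsilon).
$$

*Proof.* Take $\delta$ from Lemma 4.1. By (2.1), $\Lambda(\delta)\le C\Lambda(\varepsilon)$. The objective increases only in $h$-iterations, and then by at most $Mh_k$. Lemmas 4.1 and 2.3 give

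$$
\sum_{k<N}D_k^+\le v_0-v_N+M\sum_{k\in\mathcal H,\ k<N}h_k\le C\Lambda(\varepsilon). \tag{4.1}
$$

Let $p$ be the number of $k<N$ with $D_k\ge\alpha\delta$. By (4.1), $p\le C\Lambda(\varepsilon)/\delta$.

Every other $k<N$ has $h_k>\delta$ by Lemma 4.1. Thus $D_k<\alpha h_k$, and Fact 2.2(i) gives $h_{k+1}<qh_k$. If $l$ such indices are consecutive, then $\delta<q^{l-1}R$, so $l\le1+\alpha^{-1}\log(R/\delta)$. It follows that

$$
N\le(p+1)\big(2+\alpha^{-1}\log(R/\delta)\big),
$$

which proves the first bound.

Under (A5), summing Lemma 2.6 gives $\alpha\sum_{k<N}h_k\le R+C\sum_{k<N}D_k^+$. By Lemma 4.1, $h_k+D_k^+\ge\delta$ for each $k<N$. Together with (4.1), this yields $N\delta\le C\Lambda(\varepsilon)$. □

## 5. Examples

All runs in this section use Algorithm 3.1 with $B_k=\operatorname{diag}(1,0,0)$, $b=1$, $\xi=1/2$, and initial radius $\Delta_{\min}=2$. The parameters $\alpha,\eta\in(0,1)$ and the margin are arbitrary. Each $z^k$ is exactly feasible, and each $d^k$ is a global minimizer of the trust region subproblem, accepted at the first trial. We write $x=(u,w,y)$.

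### 5.1. An infeasible accumulation point

**EXAMPLE 5.1.** Minimize $u^2/4$ subject to $w^2+y^2-1=0$, starting from $(1,1,0)$, with $\gamma=0$. The feasibility phase scales $(w,y)$ to unit length.

At $z^k$, the model is minimized by $d_u=-u_k/2$ together with any $(d_w,d_y)$ tangent to the circle that fits in the trust region. Choose a tangent of length one for even $k$ and of length zero for odd $k$. Then

$$
u_k=2^{-k},\qquad \|d^k\|<2,\qquad pred(d^k)=u_k^2/8=\chi_k^2/2,\qquad ared(d^k)=3u_k^2/16.
$$

For even $k$ we have $h_k=0$ and $v_{k+1}<v_k$. For odd $k$ we have $h_k=1$ and $h(z^k)=h_{k+1}=0$. So the temporary entry is always passed. All iterations are $f_0$-iterations, and the permanent filter stays empty.

Hypotheses (A1)–(A4) hold with $\beta=1$, and the constraint gradient is nonzero on the feasible set. Yet every accumulation point of the odd iterates has $h=1$. Thus (A5) cannot be dropped from Theorem 2.7, and the possibility left open in [11, Sec. 4.1] does occur.

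### 5.2. Slow runs

Following the approach of Cartis, Gould and Toint [3], we prescribe a run and interpolate a problem through it. The run is designed so that the filter lets the objective descend through the same range of values many times.

Fix $\varepsilon>0$. A *schedule* of length $N$ is a sequence of pairs $(v_k,h_k)\in[-1,1]\times[0,1]$, $k=0,\dots,N$, such that for each $k<N$:

- the number $t_k:=v_k+h_k-v_{k+1}$ lies in $(2\varepsilon^2,1]$;
- the pair $(v_{k+1},h_{k+1})$ is not forbidden by the filter $\bar F_k$ that the rules of Algorithm 2.1 build from the earlier pairs.

Set $t_N=0$. The schedule is *gradual* if $t_{k+1}\le2t_k$ and $h_{k+1}\le8t_k$ for all $k<N$.

**LEMMA 5.2.** *For every schedule there is a smooth function $g:\mathbb R^2\to\mathbb R$, with first and second derivatives bounded by an absolute constant, such that the schedule is generated by a run with $\gamma=0$ and $\beta=1$ on the problem*

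$$
\text{minimize } y\quad\text{subject to}\quad g(u,w)-y=0. \tag{5.1}
$$

*In this run $\chi_k>\varepsilon$ for all $k<N$. If the schedule is gradual, one may take $\gamma=1/2$.*

*Proof.* Put $s_k=\sqrt{t_k}$, $u_0=0$, $u_{k+1}=u_k+s_k$, and

$$
\ell_k(u)=v_k+h_k-s_k\sin(u-u_k).
$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define

$$
g=\ell_0+\sum_{k<N}\omega_k\,(\ell_{k+1}-\ell_k),
$$

with the weights $\omega_k$ chosen as follows.

*General schedule.* Take $w_k=k$ and $\omega_k=\omega(w-k)$. For $k\le w\le k+1$ we have $g=(1-\omega_k)\ell_k+\omega_k\ell_{k+1}$. The derivative bounds follow because the $\ell_k$ and their derivatives are uniformly bounded.

*Gradual schedule.* Take $w_k=0$ and $\omega_k=\omega((u-u_k)/s_k)$. For $u_k\le u\le u_{k+1}$ we have $g=\ell_k+\omega_kE$, where

$$
E(u)=h_{k+1}-t_k-s_{k+1}\sin(u-u_{k+1})+s_k\sin(u-u_k).
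$$

On this interval $|E|\le10s_k^2$ and $|E'|,|E''|\le3s_k$. The first two derivatives of $\omega_k$ are $O(s_k^{-1})$ and $O(s_k^{-2})$. Hence those of $g$ are $O(1)$.

Outside these slabs, $g$ equals $\ell_0$ or $\ell_N$. In both cases $g=\ell_k$ near $(u_k,w_k)$. Define

$$
x^k=(u_k,w_k,v_k),\qquad z^k=(u_k,w_k,v_k+h_k).
$$

Then $f_0(x^k)=v_k$, $h(x^k)=h_k=\|z^k-x^k\|$ and $h(z^k)=0$. If $h_k>0$, all entries of $\bar F_k$ have positive second component, so $z^k$ is not forbidden.

The set $L(z^k)-z^k$ is the plane $d_y=-s_kd_u$. Therefore

$$
\chi_k^2=\frac{t_k}{1+t_k}>\varepsilon^2\quad(k<N),\qquad \chi_N=0.
$$

On this plane $pred(d)=s_kd_u-d_u^2/2$, which is maximized by

$$
d^k=x^{k+1}-z^k=(s_k,\ w_{k+1}-w_k,\ -t_k).
$$

We have $\|d^k\|<2$, $pred(d^k)=t_k/2\ge\chi_k^2/2$ and $ared(d^k)=t_k$. The filter accepts $x^{k+1}$ by the definition of a schedule. In the gradual case $\|d^k\|^2=t_k+t_k^2\le2t_k$, so the test with $\gamma=1/2$ is passed as well. □

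**LEMMA 5.3.** *There are $c,\varepsilon_0>0$, depending only on $\alpha$, such that for $0<\varepsilon\le\varepsilon_0$ there exist*

(i) *a gradual schedule of length at least $c\,\varepsilon^{-2}\Lambda(\varepsilon)$;*

(ii) *a schedule of length at least $c\,\varepsilon^{-2}\Lambda(\varepsilon)\log(1/\varepsilon)$.*

*Proof.* Let $\varepsilon\le1/24$, $\tau=3\varepsilon^2$ and $r=q/2$.

*Pairs that may enter the filter.* Consider the levels $\sigma_i=r^i$, $i\ge0$, with $\sigma_i\ge\varepsilon$. Let $a_i$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that exceeds $\phi(\sigma_i)$. Then $a_i\le2\phi(\sigma_i)$, and $a_i$ is an integer multiple of $a_{i'}$ whenever $i\le i'$.

List all pairs $(T,\sigma_i)$ with $T\in a_i\mathbb Z\cap[0,1]$ by decreasing $T$, and for equal $T$ by decreasing level. Denote the list by $(T_p,S_p)$, $p=1,2,\dots$, and define the *$p$-th target* as $(T_p-S_p,\ S_p)$. The permanent entry that this target would produce is

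$$
\big(T_p-S_p-\phi(S_p),\ qS_p\big).
$$

This entry forbids no later target $p'>p$. Indeed, if $S_{p'}<S_p$, then $S_{p'}\le rS_p<qS_p$. If $S_{p'}\ge S_p=\sigma_i$, then $T_{p'}<T_p$, and both numbers are multiples of $a_i$. Hence

$$
T_{p'}-S_{p'}\le T_p-a_i-S_p<T_p-S_p-\phi(S_p).
$$

Level $\sigma_i$ occurs at least $\max\{1,1/a_i\}$ times in the list. Since $s/\phi(s)$ is nondecreasing,

$$
\int_\varepsilon^1\frac{ds}{\phi(s)}\le\sum_i\int_{r\sigma_i}^{\sigma_i}\frac{ds}{\phi(s)}\le\log(1/r)\sum_i\frac{\sigma_i}{\phi(\sigma_i)}\le2\log(1/r)\sum_pS_p.
$$

Also $\sum_pS_p\ge\sigma_0=1$. Thus

$$
\sum_pS_p\ge\frac{\Lambda(\varepsilon)}{1+2\log(1/r)}. \tag{5.2}
$$

*Proof of (i).* Start from $(v_0,h_0)=(1,0)$, put $T_0=1$, and visit the targets in order. Stage $p$ begins at a pair with $v_k+h_k=T_{p-1}$. It consists of steps $v_{k+1}=v_k+h_k-t_k$ whose sizes $t_k$ add up to

$$
W_p=T_{p-1}-T_p+S_p\ge S_p.
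$$

We set $h_{k+1}=0$ in every step but the last, where $h_{k+1}=S_p$. The stage then ends at target $p$.

To choose the sizes, note that $S_p\ge\varepsilon\ge8\tau$. Take $J\ge1$ with $S_p/8<2^J\tau\le S_p/4$. The last $J$ sizes are $2\tau,4\tau,\dots,2^J\tau$, and their sum is less than $S_p/2$. The remainder $W'$ of $W_p$ exceeds $S_p/2\ge4\tau$. Split it into $n_p=\lfloor W'/\tau\rfloor$ equal initial steps. Their size lies in $[\tau,2\tau]$, and

$$
n_p\ge S_p/(4\tau). \tag{5.3}
$$

By construction $v_k\in[-1,1]$, $t_k\in[\tau,1/4]$, $t_{k+1}\le2t_k$ and $h_{k+1}\le8t_k$.

It remains to check the filter. A step from a pair with $h_k=0$ lowers $v$, so it passes the temporary entry and is an $f_0$-iteration. A step from a target arrives at $h_{k+1}=0<qh_k$, and also passes the temporary entry. Hence permanent entries come only from targets. They forbid neither later targets nor pairs with $h=0$. We have a gradual schedule, and (5.2) and (5.3) give the bound on its length.

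*Proof of (ii).* Put $e_j=r^j\varepsilon$, and let

$$
m=\Big\lfloor\frac{\log(1/(3\varepsilon))}{\log(1/r)}\Big\rfloor
$$

be the largest integer with $e_m\ge\tau$. For small $\varepsilon$, it is at least a positive multiple of $\log(1/\varepsilon)$. In the schedule of (i), immediately before each pair $(v,0)$ other than the initial one, insert the pairs

$$
(v+2e_j^2,\ e_j),\qquad j=1,\dots,m.
$$

They lie in $[-1,1]\times[0,1]$, because $v\le1-\tau$.

The step that enters such a block has its size reduced by $2e_1^2\le\varepsilon^2/2$, so the size still exceeds $2\varepsilon^2$. If this step starts at $h=0$, it still lowers $v$. If it starts at target $p$, it passes the temporary entry because $e_1<qS_p$.

A step from the $j$-th inserted pair lowers $v$ by an amount in $(e_j^2,2e_j^2]$, and it lowers $h$ to at most $re_j<qe_j$. So it passes the temporary entry, it is an $f_0$-iteration, and its size lies in $[\tau,1]$.

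Permanent entries therefore still come only from targets. None of them forbids an inserted pair, because $e_j\le r\varepsilon<qS_p$ for every $p$. The new sequence is a schedule of length at least $m\sum_pn_p$. □

**THEOREM 5.4.** *Fix $\alpha,\eta\in(0,1)$ and a margin $\phi$. There are $c,\varepsilon_0>0$, depending only on $\alpha$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\gamma\in\{0,1/2\}$, there are a problem of the form (5.1) and a run of Algorithms 2.1 and 3.1 whose first $\varepsilon$-stationary point $z^N$ has index*

$$
N\ge c\,\varepsilon^{-2}\Lambda(\varepsilon)\log(1/\varepsilon)\quad\text{if }\gamma=0,
\qquad
N\ge c\,\varepsilon^{-2}\Lambda(\varepsilon)\quad\text{if }\gamma=1/2.
$$

*The run satisfies (A1)–(A4), and also (A5) if $\gamma=1/2$, with $R,G,K,\rho,\beta,\kappa$ independent of $\varepsilon$. Hence both bounds in Theorem 4.2 are sharp.*

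*Proof.* Combine Lemmas 5.2 and 5.3, and let $X$ be the convex hull of the points $x^k,z^k$. We may take $R=2$, $G=\rho=\beta=1$ and an absolute constant $K$. Lemma 3.2 provides $\kappa$. □

In particular, under (A1)–(A5) the worst-case complexity is $O(\varepsilon^{-2})$ if and only if $\int_0^1ds/\phi(s)<\infty$. The constraint gradient in (5.1) has norm at least one everywhere, so the logarithms are not caused by degeneracy. As in [3], the diameter of $X$ grows as $\varepsilon$ decreases. It does not enter the upper bounds.

*Remark.* The enlarged filter of [11, Sec. 4.2] has the same complexity as the minimal one. It uses $\phi(s)=\alpha s$ and declares an $f_0$-iteration when $D_k>\min\{h_k^2,\bar\varepsilon\}$, for a fixed $\bar\varepsilon>0$. Fact 2.2 and Lemmas 2.3, 2.6 and 3.2 remain true, since permanent and temporary entries coincide and $h_k=0$ still gives an $f_0$-iteration. In Lemma 4.1 we obtain $D_k\ge\delta>h_k^2$, so that lemma and Theorem 4.2 remain true as well. In the schedules of Lemma 5.3, every step that does not start at a target has $D_k>h_k^2$, so Theorem 5.4 also carries over.
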